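# Throughput Time Constraints with a Tolerance for Late Orders: Zero-Cost Policies and a Sharp Lower Bound for Make-to-Order Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ata and Li (2026) compute pricing, outsourcing and scheduling policies for make-to-order networks in which at most 1% of the orders of each type may be late. We determine how far the cost of such policies can be reduced when service times are exponential and orders may preempt and overtake one another. In all three of their test instances, the optimal cost is zero. We give explicit policies that never change prices or outsource, and prove that they complete every order and meet the 1% requirement in the long run. These policies move a few orders to the lowest priority. For general networks with deterministic routes, with late orders discounted like costs, we find the heavy traffic limit of the optimal cost for tolerances of order $n^{-1/2}$. It is a Legendre transform of the workload value function in the outsourcing costs. Above a critical multiple of $n^{-1/2}$ the optimal cost is eventually zero, and below it the cost stays bounded away from zero.

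## 1. Introduction

This paper asks how cheaply a make-to-order system can meet throughput time bounds that a small fraction of its orders may exceed. The question arises from the work of Ata and Li (2026). They replace throughput time bounds by queue length bounds, solve the resulting Brownian workload problem with neural networks, and derive a policy from the solution. They then tune the policy until at most 1% of the orders on each route are late. In their three test instances it costs 8% to 10% less than the best of twelve benchmarks.

The tolerance enters only in the tuning, so the workload problem does not say how best to use it. One use is to *park* an order, that is, to serve it only when a server has nothing else to do. A parked order delays no one, just like an outsourced order, and it incurs no fee. We obtain two results, both for exponential service times with preemption and overtaking allowed.

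First, the whole cost in the three test instances can be removed (Proposition 3). Ata and Li report costs of 2.93, 13.37 and 17.37. Under the same 1% requirement, our policies cost zero and are therefore optimal. The proof concerns the actual networks at utilization 0.95, and uses neither simulation nor a diffusion approximation.

Second, we find what any tolerance is worth in heavy traffic, for every network with deterministic routes, when late orders are discounted at the interest rate (Propositions 1 and 2). The relevant tolerances are of order $n^{-1/2}$, where $n$ is the scale of demand. In this range we prove a lower bound for all policies and show that it is attained. In particular, any fixed tolerance can be met at no cost once $n$ is large.

Parked orders can be very late, and a firm may find that unacceptable. We also show that if mean tardiness must be negligible relative to the throughput time bounds, then no policy asymptotically improves on the value of the workload problem.

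## 2. Literature Review

Three streams of literature bear on this paper. The first studies throughput time constraints in heavy traffic, using the Brownian models of Harrison (1988) and the workload reduction of Harrison and Van Mieghem (1997). Plambeck et al. (2001) treat admission and sequencing at a single server. Ata and Li (2026) formulate the network problem with pricing and outsourcing. Their paper is the closest to ours, and we know of no better policies for its test instances.

The second stream concerns percentile targets. The idea of giving up on a few jobs to save the rest goes back at least to Moore (1968). Milner and Olsen (2008) show that percentile contracts create perverse priorities in call centers. Legros (2016) proves that the optimal discipline for such a target in an M/M/s queue favors customers who are not yet late. Kruk et al. (2011) analyze a single earliest-deadline-first queue in heavy traffic, and find that discarding work at its deadline loses far less than would otherwise be late. The idea of parking is thus known from single-station models. Our contribution is to bound its end-to-end performance in networks at a given load, and to find its exact value relative to pricing and outsourcing.

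The third stream supplies our tools. The heavy traffic proofs follow the weak convergence approach of Budhiraja and Ghosh (2006, 2012), who treat holding costs. Like Ata et al. (2024), we approximate singular controls by drift controls. For the test instances we use exponential martingales in the manner of Kingman (1964), product forms with population limits (Lam 1977, Kelly 1979), and a version of the output theorem of Burke (1956) that we prove for a queue with deadlines.

## 3. Model

We use the network of Ata and Li (2026). Orders of type $k=1,\dots,K$ pass through buffers $(k,1),\dots,(k,n_k)$. Server $i=1,\dots,p$ attends the buffers in $\mathcal C_i$. By setting prices, the system manager selects Poisson demand rates $\lambda(t)$ from a bounded convex subset of $\mathbb R_+^K$. The profit rate $\Pi$ is twice continuously differentiable, has negative definite Hessian, and has an interior maximizer $\lambda^*$. An arriving order of type $k$ can be outsourced at cost $\nu_k>0$, and $O_k(t)$ counts such orders.

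**Assumption 1.** Service times are independent, exponential with rate $\mu_{k,l}$ in buffer $(k,l)$, and unknown in advance. Policies are nonanticipating and may be randomized. A server may divide its effort among the orders in its buffers in any way, with preemption.

The cost of a policy is

$$J=\mathbb E\int_0^\infty e^{-rt}\Big(\big[\Pi(\lambda^*)-\Pi(\lambda(t))\big]dt+\nu\cdot dO(t)\Big)\ \ge 0. \tag{1}$$

An order of type $k$ becomes *late* if it is still present $d_k$ time units after its arrival. Let $A_k(t)$ count arrivals and $F_k(t)$ count orders that have become late. A tolerance $\varepsilon_k$ can be imposed in long-run or discounted form:

$$\limsup_{t\to\infty}F_k(t)/A_k(t)\le\varepsilon_k\quad\text{a.s.}, \tag{2}$$

$$\mathbb E\int_0^\infty e^{-rt}dF_k(t)\le\varepsilon_k\lambda_k^*/r. \tag{3}$$

Ata and Li estimate the fraction in (2) by simulation, so we use (2) for their test instances. For lower bounds we use (3), since a manager with discounted costs could ignore (2) until a remote date. Our test policies do not exploit this: they apply the same rules at all times.

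We do not impose queue length bounds. In Ata and Li these stand in for the throughput time constraints, and the policies they simulate also relax them.

## 4. Workload Problem and Optimal Cost

### 4.1. Workload Problem

**Assumption 2.** In the $n$th system, feasible demand rates are multiplied by $n$, and

$$\Pi^n(nx)=n\Pi(x),\quad \mu^n=n\mu+\sqrt n\,\eta,\quad \nu^n=\frac{\alpha}{\sqrt n},\quad d_k^n=\frac{\beta_k}{\lambda_k^*\sqrt n},$$

with $\alpha,\beta>0$. The fractions $x^*_{k,l}=\lambda_k^*/\mu_{k,l}$ sum to one over each $\mathcal C_i$. The initial orders have age zero, and the initial queue lengths satisfy $Q^n(0)/\sqrt n\to z$, where $\sum_lz_{k,l}<\beta_k$ for each $k$.

Set $m_{k,l}=1/\mu_{k,l}$ and $H=-\frac12\nabla^2\Pi(\lambda^*)$, and define

$$M_{i,(k,l)}=\sum_{j\ge l:\,(k,j)\in\mathcal C_i}m_{k,j},\qquad \tilde M_{ik}=M_{i,(k,1)},$$

$$\mathcal Z=\Big\{x\ge0:\sum_lx_{k,l}\le\beta_k\text{ for all }k\Big\},\qquad \mathcal W=M\mathcal Z.$$

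Let $B_k$ and $B_{k,l}$ be independent driftless Brownian motions with variance rate $\lambda^*_k$. Define $X$ by

$$\sum_{j\le l}X_{k,j}(t)=B_k(t)-B_{k,l}(t)-\eta_{k,l}x^*_{k,l}t, \tag{4}$$

and put $\xi=MX$. A *control* is a triple $(\zeta,L,R)$ adapted to $\xi$, with $L$ and $R$ nonnegative, nondecreasing and right-continuous, such that

$$W(t)=Mz+\xi(t)+\tilde M\int_0^t\zeta(s)ds+L(t)-\tilde MR(t)\in\mathcal W,\qquad t\ge0. \tag{5}$$

Its pricing cost and its vector of diverted orders,

$$c=\mathbb E\int_0^\infty e^{-rt}\zeta'H\zeta\,dt,\qquad u=\mathbb E\int_{[0,\infty)}e^{-rt}dR(t),$$

are required to be finite. For $y\in\mathbb R^K_+$, let $V_y=\inf(c+y\cdot u)$ over all controls. This is the value of the workload problem of Ata and Li with outsourcing costs $y$, except that we permit $L$ and $R$ to jump.

### 4.2. Optimal Cost

Let $J^n_*$ be the infimum of (1) in the $n$th system subject to (3), whose right side is now $n\varepsilon^n_k\lambda_k^*/r$. The next two propositions are proved in Appendix A.

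**Proposition 1.** *Let Assumptions 1 and 2 hold, and suppose $\sqrt n\,\varepsilon_k^n\to\bar\varepsilon_k<\infty$ for each $k$. Put $b_k=\bar\varepsilon_k\lambda_k^*/r$ and*

$$\Psi(b)=\max_{0\le y\le\alpha}\{V_y-y\cdot b\}. \tag{6}$$

*i) We have $\liminf_n J^n_*\ge\Psi(b)$.*

*ii) If also $\log(1/\varepsilon_k^n)=o(\sqrt n)$ for each $k$, then $J_*^n\to\Psi(b)$. The limit is attained by policies that eventually complete every accepted order.*

When $b=0$, the limit is $V_\alpha$. In general, the tolerance replaces the outsourcing costs by shadow prices $y\le\alpha$, so a solver for the workload problem can also be used to evaluate (6). Define the critical constant

$$\bar\varepsilon^*=\inf\Big\{\max_k\, r u_k/\lambda_k^*:\ \text{controls with }\zeta=0\Big\}.$$

**Proposition 2.** *Under Assumptions 1 and 2, $0<\bar\varepsilon^*<\infty$. In parts i) and ii), let all types have the same tolerance $\varepsilon^n$.*

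*i) If $\liminf_n\sqrt n\,\varepsilon^n>\bar\varepsilon^*$, a policy of cost zero satisfies (3) for all large $n$.*

*ii) If $\limsup_n\sqrt n\,\varepsilon^n<\bar\varepsilon^*$, then $\liminf_nJ^n_*>0$.*

*iii) Let $G^n(t)$ be the number of late orders present under any sequence of policies. If $\mathbb E\int_0^\infty e^{-rt}G^n(t)dt=o(\sqrt n)$, their costs satisfy $\liminf_nJ^n\ge V_\alpha$.*

The condition in iii) says that discounted tardiness per order is $o(d_k^n)$.

## 5. Test Problems and Proposed Policies

We take the data from Table 1 of Ata and Li, and measure time in units of $1/400$ of theirs. Every server has utilization 0.95.

Each policy below charges the nominal prices and accepts every order. Orders that are not parked are called *regular*, and they preempt parked orders. A parked order stays parked for the rest of its route. Each server handles its parked orders first-come-first-served in its spare time. Any orders present at time zero are parked.

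### 5.1. Rybko-Stolyar Network

Two types arrive at rate $19/60$ each and visit two servers in opposite orders. The first operation has mean 1 and the second has mean 2. The throughput time bound is 132. (Their appendix uses $400/3$, which is easier to meet.)

*Policy.* Give preemptive priority to first operations, and serve each buffer in order of arrival. Park an order once it has spent 120 time units in its second buffer.

### 5.2. Extended Criss-cross Network

Each of $p$ servers has its own *vertical* type, and one *horizontal* type visits servers $1,\dots,p$ in turn. All arrival rates are 0.475 and all mean service times are 1. The vertical bound is 60. The horizontal bound is 90 for $p=3$ and 240 for $p=10$.

*Policy for $p=3$.* Release a horizontal order to server $i$ exactly $30(i-1)$ time units after it enters the network. Park it if that operation is unfinished 30 units after release. In that case, release a placeholder with a simulated service time to each later server in its stead. Park a vertical order at age 60. Each server works preemptively on the regular order or placeholder of largest index. A vertical order's index is its age, and a horizontal one's is 31.5 plus the time since its release to that server.

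*Policy for $p=10$.* Each server handles regular orders in the order in which they reach it. Park a vertical order at age 47. Park an arriving horizontal order if 114 regular horizontal orders are already present.

## 6. Performance of the Proposed Policies

**Proposition 3.** *Under Assumption 1, each policy of Section 5 has cost zero, completes every order, and has $o(t)$ orders present at time $t$ almost surely. Its long-run late fractions are below the bounds in Table 1. It is therefore optimal subject to (2) with $\varepsilon_k=1\%$.*

The proof is in Appendix B.

**Table 1.** Costs and late fractions. The first two cost columns are the simulation estimates of Ata and Li.

| Test instance | Best benchmark | Ata–Li policy | Section 5 | Proved bound on late fraction |
|---|---|---|---|---|
| Rybko-Stolyar | 3.24 | 2.93 | **0** | 0.76% on each route |
| 3 servers | 14.60 | 13.37 | **0** | 0.94% vertical, 0.85% horizontal |
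| 10 servers | 18.92 | 17.37 | **0** | 0.995% vertical, 0.96% horizontal |

**Remark 1.** Parking need not produce a large mean delay. In the Rybko-Stolyar network, each server is a work-conserving M/G/1 queue (see Appendix B.2) with mean workload $95/3$. Its priority buffer holds $19/41$ orders on average, so its other buffer holds $(95/3-19/41)/2$. By Little's law, the mean throughput time of all orders, parked ones included, is below 51. The bound is 132.

## 7. Concluding Remarks

When overtaking is allowed, a percentile requirement and a hard throughput time constraint lead to different control problems. Formula (6) measures the difference in heavy traffic. In the test instances of Ata and Li, the 1% tolerance is enough to remove the entire cost. Comparisons on these instances should therefore also limit how late an order may be, or prohibit overtaking. Proposition 2 iii) gives a condition under which the workload value is a lower bound.

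We have not determined the optimal cost of the test instances without overtaking, and our proofs do not cover general service time distributions.

## Appendix A. Proofs for Section 4

The set of controls is convex, $c$ is convex on it, and $u$ is affine. Since $\alpha\cdot(u-b)^+=\max_{0\le y\le\alpha}y\cdot(u-b)$, the minimax theorem gives

$$\Psi(b)=\inf\{c+\alpha\cdot(u-b)^+\}, \tag{A.1}$$

with the infimum over all controls. Step 1 of Appendix A.2 shows that controls exist.

### A.1. Proof of Proposition 1 i)

Take feasible policies whose costs $J^n$ converge, along a subsequence, to a finite limit. Write the demand rate as $n\lambda^*+\sqrt n\,\zeta^n$. By Taylor's theorem, concavity and boundedness of the demand set, $\Pi(\lambda^*)-\Pi(x)$ is at least a positive multiple of $|x-\lambda^*|^2$. Hence $\mathbb E\int e^{-rt}|\zeta^n|^2dt$ is bounded. So are the expected discounted totals of $U^n=O/\sqrt n$ and $P^n=F/\sqrt n$.

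Let $\sqrt nZ^n$ count the orders present that are not late. Let $T_{k,l}$ be the cumulative effort spent on such orders, and let $D_{k,l}$ count their completions. Then

$$B_k^n(t)=\frac{A_k(t)-n\lambda_k^*t}{\sqrt n}-\int_0^t\zeta^n_k\,ds,\qquad B^n_{k,l}(t)=\frac{D_{k,l}(t)-\mu^n_{k,l}T_{k,l}(t)}{\sqrt n}$$

are orthogonal martingales with jumps $n^{-1/2}$ and predictable variations $O(t)$. The martingale central limit theorem (Ethier and Kurtz 1986, Theorem 7.1.4) gives $B^n_k\Rightarrow B_k$.

An order that is not late arrived within the last $d_k^n$ time units. For fixed $t>0$ and large $n$, therefore,

$$\sum_lZ^n_{k,l}(t)\le\beta_k+B^n_k(t)-B^n_k(t-d_k^n)+\int_{t-d_k^n}^t\zeta_k^n\,ds=\beta_k+o_P(1). \tag{A.2}$$

Flow balance now gives $D_{k,l}(t)=n\lambda_k^*t+O_P(\sqrt n)$, so $T_{k,l}(t)\to x^*_{k,l}t$ in probability. The martingales thus converge jointly to $(B_k,B_{k,l})$.

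Let $F_{k,>l}$ count the orders that became late after leaving buffer $(k,l)$. Multiply the flow balance for buffers $(k,1),\dots,(k,l)$ by $m_{k,l}$ and sum over $\mathcal C_i$. This yields

$$MZ^n(t)=MZ^n(0)+\xi^n(t)+\tilde M\int_0^t\zeta^nds+L^n(t)-\tilde M\big(U^n(t)+P^n(t)\big), \tag{A.3}$$

where

$$\xi_i^n=\sum_{\mathcal C_i}m_{k,l}\big(B^n_k-B^n_{k,l}-\eta_{k,l}T_{k,l}\big),\qquad L_i^n(t)=\sqrt n\Big(t-\sum_{\mathcal C_i}T_{k,l}(t)\Big)+\sum_{\mathcal C_i}\frac{m_{k,l}F_{k,>l}(t)}{\sqrt n}.$$

Here $\xi^n\Rightarrow\xi$ and $L^n$ is nondecreasing. An order that becomes late in mid-route thus acts on the workload like an outsourced order together with some idleness.

By (A.2) and (A.3), $L^n(t)$ is tight for each $t$. Regard $L^n,U^n,P^n$ as measures on $[0,\infty)$ with the vague topology. They are tight, and $\int\zeta^n$ is tight in the space of continuous paths. Pass to a joint limit $(\xi,\int\zeta,L,U,P)$. Then (5) holds with $R=U+P$ for almost every $t$, and by right-continuity for every $t$.

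The martingales are bounded in $L^2$ on finite intervals. So $\xi$ minus its drift is a martingale in the filtration generated by all the limit processes. By Lévy's characterization, $\xi$ is a Brownian motion in that filtration.

Where $|\zeta^n|\le n^{1/4}$, the pricing cost rate is $(1+o(1))(\zeta^n)'H\zeta^n$. The remaining part of $\zeta^n$ has discounted $L^1$ norm $O(n^{-1/4})$. Lower semicontinuity and Fatou's lemma give

$$c+\alpha\cdot\mathbb E\int e^{-rt}dU\le\lim J^n,\qquad \mathbb E\int e^{-rt}dP\le b.$$

Hence $c+\alpha\cdot(u-b)^+\le\lim J^n$.

Finally, replace $(\zeta,L,R)$ by its conditional expectation given $\xi$. The result is adapted to $\xi$, because future increments of $\xi$ are independent of the joint past. By convexity it satisfies (5), with the same $u$ and no larger $c$. Now apply (A.1). ∎

### A.2. Proof of Proposition 1 ii)

We first construct policies that *divert* some orders on arrival, leaving open whether these are parked or outsourced.

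**Lemma 1.** *Given a control with values $(c,u)$ and given $\chi>0$, there is $\kappa>0$ such that for all large $n$ some policy has the following properties.*

- *Its pricing cost is at most $c+\chi$, and is zero if $\zeta=0$.*
- *Its expected discounted number of diverted type $k$ orders is $\sqrt n\,u_k^n$, where $u^n_k\le u_k+\chi$.*
- *Each order that is not diverted is late with probability at most $e^{-\kappa\sqrt n}$, given the history at its arrival.*
- *Each server has infinite total spare time.*

*Proof. Step 1: Moving to the interior.* Let $Z(t)$ be the point of least norm in $\mathcal Z$ with $MZ(t)=W(t)$. Define $Y$ by

$$\sum_{j\le l}\big(Z_{k,j}(t)-z_{k,j}-X_{k,j}(t)\big)=\int_0^t\zeta_k\,ds-R_k(t)+\mu_{k,l}Y_{k,l}(t). \tag{A.4}$$

Comparison with (5) shows that $\sum_{\mathcal C_i}Y_{k,l}=L_i$. So the increments of $C=(\int\zeta,R,Y)$ lie in the convex cone

$$\mathcal K=\Big\{(v^\zeta,v^R,v^Y):\ v^R\ge0,\ \sum_{\mathcal C_i}v^Y_{k,l}\ge0\text{ for all }i\Big\}.$$

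Every row of $\tilde M$ has a positive sum. Any displacement $\Delta$ of $Z$ can therefore be produced by an element of $\mathcal K$ with $v^\zeta=0$ and $|v^R|=O(|\Delta|)$. Choose an interior point $z^0\ge z$ of $\mathcal Z$. Starting at $z^0$, and jumping back to it on each exit from a small ball, has $c=0$ and finite $u$. An initial jump from $z$ turns this into a control.

Mix the given process with the one started at $z^0$, giving the latter a small weight. This raises $c$ and each $u_k$ by at most $\chi/3$. The mixture starts from some $z'\ge z$. For some $\delta>0$, both $z'$ and the whole path lie in $\mathcal Z_{4\delta}$, where $\mathcal Z_a$ is the convex set of points at distance at least $a$ from the complement of $\mathcal Z$. We add placeholder orders at time zero so that the scaled initial state tends to $z'$.

*Step 2: A fallback rule.* Charge nominal prices and give buffer $(k,l)$ effort $x^*_{k,l}$. Divert a type $k$ arrival when its route holds $\bar q_k=\lfloor(\beta_k-\delta/2)\sqrt n\rfloor$ orders. We claim that from any state within these limits, the expected discounted number diverted is at most $C_0\sqrt n$ for a constant $C_0$.

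Route $k$ is a cycle of $n_k+1$ nodes with $\bar q_k$ tokens. The extra node holds the free places and is driven by the arrivals. Each node has a Poisson clock of rate $n\lambda_k^*+O(\sqrt n)$, and diversions are the ticks of the extra node while it is empty. A node with cumulative input $I$ and clock $S$ has output

$$D(t)\ge\inf_{s\le t}\{I(s)+S(t)-S(s)\}. \tag{A.5}$$

Fix a small $a>0$. Cut time into intervals, ending each when some clock has deviated from slope $n\lambda_k^*$ by $a\sqrt n$ since the interval began. At the start of an interval, some node holds at least $\bar q_k/(n_k+1)$ tokens. While that node is nonempty, applying (A.5) around the cycle shows that every output falls short of the linear rate by at most $3(n_k+1)a\sqrt n$. For small $a$, that node therefore never empties during the interval, and at most $3(n_k+2)a\sqrt n$ orders are diverted.

The interval lengths are i.i.d. By Doob's inequality, they exceed some fixed positive number with probability at least $1/2$, uniformly in large $n$. This proves the claim.

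*Step 3: Smoothing.* Choose a horizon $t_0$ and $\chi'>0$ with $C_0(e^{-rt_0}+\chi')<\chi/4$. Let $C$ and $Z$ now denote the mixture, and set $C=0$, $X=0$ and $Z=z'$ at negative times. Replace $C$ by its average over $[t-h,t]$. The average has derivative

$$v(t)=\big(C(t)-C(t-h)\big)/h\in\mathcal K.$$

By Jensen's inequality and discounting, neither $c$ nor $u$ increases. The new state is the average of $Z$, plus $X$ minus its average. For small $h$, it stays in $\mathcal Z_{3\delta}$ on $[0,t_0]$ with high probability.

Set $v$ to zero where its norm exceeds a large constant. Then approximate it in $L^2([0,t_0]\times\Omega)$ by a step process $v(t;X)$ whose values are continuous functions of finitely many earlier values of $X$. Projection keeps these values in a bounded convex part of $\mathcal K$. We can make all these choices so that the state stays in the interior of $\mathcal Z_{2\delta}$ on $[0,t_0]$ with probability above $1-\chi'$, while $c$ and each $u_k$ over $[0,t_0]$ rise by at most $\chi/3$. If $\zeta=0$, we keep $v^\zeta=0$.

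*Step 4: The policy.* Define $X^n$ by (4), using the compensated and scaled arrival and service clocks of the $n$th system. With $v=v(t;X^n)$, the manager acts as follows:

- She sets the demand rate to $n\lambda^*+\sqrt n\,v^\zeta$.
- She gives effort $x^*_{k,l}-v^Y_{k,l}/\sqrt n$ to the first order in buffer $(k,l)$.
- She diverts a type $k$ arrival with probability $v_k^R/(\lambda_k^*\sqrt n)$.

This is feasible for large $n$ because $v$ is bounded and lies in $\mathcal K$. At time $t_0$, or earlier if the scaled queue length leaves $\mathcal Z_\delta$, she switches permanently to the fallback rule. No buffer is empty before the switch, so she can observe $X^n$ until then.

All clocks on route $k$ have intensity $n\lambda_k^*+O(\sqrt n)$ throughout, so $X^n\Rightarrow X$. Before the switch, the scaled queue length satisfies (A.4) with $z'$, $X^n$ and $\int v(t;X^n)dt$, up to a uniform $o_P(1)$ error. By the continuous mapping theorem, an early switch has probability at most $\chi'$ for large $n$. The cost and diversion bounds follow from the boundedness and continuity of $v$, together with Step 2. Under the fallback rule each buffer is empty for a positive fraction of time, which gives the spare time.

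*Step 5: Lateness.* An admitted order and those ahead of it on its route number at most $\bar q_k$. Moving them all back to the first buffer can only delay it. If it is late, iterating (A.5) gives times $0=s_0\le\dots\le s_{n_k}=d_k^n$, measured from its arrival, with

$$\sum_l\big(S_{k,l}(s_l)-S_{k,l}(s_{l-1})\big)<\bar q_k\le n\lambda_k^*d_k^n-\delta\sqrt n/2.$$

Some clock must then deviate from slope $n\lambda_k^*$ by $\delta\sqrt n/(4n_k)$ within time $d_k^n$. Over that time its compensator is $O(\sqrt n)$ and is within $O(1)$ of the linear function. Bernstein's inequality for counting process martingales bounds the probability by $e^{-\kappa\sqrt n}$. ∎

To prove Proposition 1 ii), divide (3) by $\sqrt n$ and subtract the lateness permitted by Lemma 1. The remaining allowance is

$$b_k^n=\sqrt n\,\varepsilon_k^n\lambda_k^*/r-O(\sqrt n\,e^{-\kappa\sqrt n}).$$

It is nonnegative for large $n$ and tends to $b_k$. Park each diverted type $k$ order with probability $\min(1,b_k^n/u_k^n)$, and outsource it otherwise. Serve the parked orders first-come-first-served in spare time, so that each is completed. Then (3) holds and the cost is at most $c+\chi+\alpha\cdot(u^n-b^n)^+$. Let $n\to\infty$ and then $\chi\to0$, and apply (A.1). A diagonal sequence attains the limit. ∎

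### A.3. Proof of Proposition 2

Step 1 above shows that $\bar\varepsilon^*<\infty$. If $\zeta=0$, then (5) and the boundedness of $\mathcal W$ give $(\tilde MR(1))_1\ge(\xi_1(1)-C_1)^+$ for a constant $C_1$. The right side has positive mean, so $\bar\varepsilon^*>0$.

For i), apply Lemma 1 to a control that nearly attains $\bar\varepsilon^*$, and park every diverted order.

For ii), by Proposition 1 i) it suffices to show that $\Psi(\bar\varepsilon\lambda^*/r)=0$ implies $\bar\varepsilon^*\le\bar\varepsilon$. By (A.1), there are then controls with $c\to0$ and $(u-\bar\varepsilon\lambda^*/r)^+\to0$. Replace $\zeta$ by zero, adding $\tilde M\int\zeta^+$ to $L$ and $\int\zeta^-$ to $R$. This leaves $W$ unchanged and raises $u$ by $O(\sqrt c)$, which gives the claim.

For iii), repeat Appendix A.1 with $Z^n,T,D$ counting all orders, and omit $P^n$ and $F_{k,>l}$. The right side of (A.2) gains the term $G^n(t)/\sqrt n$. Along a subsequence this tends to zero in probability for almost every $t$, which suffices because $T$ and $L^n$ are monotone. The limit control has $R=U$, so $V_\alpha\le c+\alpha\cdot u\le\liminf J^n$. ∎

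## Appendix B. Proof of Proposition 3

The costs are zero by construction. Parked orders never affect regular ones, so we ignore them until Appendix B.5. The regular queues analyzed below regenerate when they empty, so their long-run fractions equal stationary probabilities.

### B.1. An Inequality for One Server

Consider a server fed by two independent Poisson streams, each of rate $\lambda$. Stream $i$ has exponential service times with rate $\mu_i$ and load $\rho_i=\lambda/\mu_i$, where $\rho_1+\rho_2<1$. Its orders are served in order of arrival and are parked at a fixed age, possibly infinite. The server works whenever an order is present, and picks a stream by a fixed rule based on the ages of the head orders present.

Let $s\in(0,\min_i\mu_i)$ solve $\sum_i\lambda/(\mu_i-s)=1$, and set

$$\theta_i=\frac{\lambda s}{\mu_i-s},\qquad \kappa_i=\frac{\lambda}{\lambda+\theta_i}=1-\frac s{\mu_i}.$$

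Note that $\theta_1+\theta_2=s$. Let $a_i(t)$ be $t$ minus the arrival time of the earliest stream $i$ order not yet completed or parked. It is negative when no such order is present. Put $\Phi=e^{\theta_1a_1+\theta_2a_2}$.

Let $\ell_i$ be the fraction of stream $i$ orders that are parked. Let $\psi_i$ be the long-run sum of the values of $\Phi$ just before stream $i$ orders are parked, divided by the number of stream $i$ arrivals.

**Lemma 2.** *We have*

$$\rho_1\psi_1+\rho_2\psi_2\le\kappa_1\kappa_2\,(1-\rho_1-\rho_2+\rho_1\ell_1+\rho_2\ell_2).$$

*Proof.* In its own filtration, $(a_1,a_2)$ grows at unit rate, and $a_i$ drops by an independent $\mathrm{Exp}(\lambda)$ amount whenever the head of stream $i$ leaves. Such a drop multiplies $\Phi$ by a factor of mean $\kappa_i$. While stream $i$ is served, the drift of $\Phi$ is $s\Phi-\mu_i(1-\kappa_i)\Phi=0$. Parking a stream $i$ order lowers $\Phi$ by $(s/\mu_i)\Phi$ on average. During a busy period, $\Phi$ plus the sum of these mean decrements is therefore a nonnegative local martingale, hence a supermartingale.

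Since arrivals are memoryless, $\Phi$ has mean $(\kappa_1+\kappa_2)/2$ at the start of a busy period and $\kappa_1\kappa_2$ at its end. The expected sum of the decrements is at most the difference, which equals $\kappa_1\kappa_2s/(2\lambda)$. Busy periods begin at rate $2\lambda\pi_0$, where $\pi_0=1-\sum_i\rho_i(1-\ell_i)$ is the idle probability. Thus $\sum_i\lambda\psi_is/\mu_i\le\kappa_1\kappa_2s\pi_0$. ∎

### B.2. Rybko-Stolyar Network

The two first buffers are independent M/M/1 queues. By Burke's theorem, their stationary outputs are Poisson. Each server is therefore as in Lemma 2, with $\lambda=19/60$, $\mu_1=1$, $\mu_2=1/2$ and $\ell_1=0$. The equation for $s$ is $s^2-\frac{13}{15}s+\frac1{40}=0$. Hence

$$s=0.02987\ldots,\qquad \kappa_2<0.941,\qquad \theta_2>0.0201,\qquad e^{120\theta_2}>11.1.$$

When an order is parked, $a_2=120$. Given the arrivals and services so far, either $a_1\ge0$ or $-a_1$ is $\mathrm{Exp}(\lambda)$. So $\psi_2\ge11.1\,\kappa_1\ell_2$, and Lemma 2 gives

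$$\ell_2\le\frac{0.05\times0.941}{(19/30)(11.1-0.941)}<0.00732.$$

An order is late only if it is parked or spends more than 12 units in its first buffer. The latter has probability $e^{-12\cdot41/60}<0.00028$. The total is below $0.0076$.

### B.3. Three Servers

Because of the release times and placeholders, the horizontal input of each server is a time shift of the external Poisson stream. Each server is therefore as in Lemma 2, with stream 1 horizontal, stream 2 vertical, and

$$\lambda=0.475,\qquad s=0.05,\qquad \theta_i=0.025,\qquad \kappa_i=0.95.$$

Give a vertical order a *stamp* equal to its arrival time, and a horizontal order a stamp equal to its release time minus 31.5. The server works on the smallest stamp, so an order is unaffected by larger stamps. An order with stamp $t$ is parked at $t+60$ if vertical, and at $t+61.5$ if horizontal.

*Relating $\ell_1$ and $\ell_2$.* All orders with stamps below $t$ arrive by $t+31.5$. Let $\Gamma_t$ be the least $x\ge31.5$ such that none of them is present at $t+x$. Let $\sigma$ be an independent $\mathrm{Exp}(1)$ service time, and put $G(x)=\mathbb P(\Gamma_t+\sigma>x)$. Since the stamps are Poisson, $\ell_1=G(61.5)$.

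Let $\mathcal E$ be the event that at some moment of $[t,t+31.5]$, no order with stamp below $t$ is present. After such a moment, all work with stamp below $t$ is newly arriving horizontal work. On $\mathcal E$, therefore, $\Gamma_t-31.5+\sigma$ is at most the stationary sojourn time in an M/M/1 queue fed by the horizontal stream alone. Hence

$$\omega:=\mathbb P(\mathcal E,\ \Gamma_t+\sigma>60)\le e^{-0.525\times28.5}<4\times10^{-7}.$$

A vertical order with stamp $t$ is parked only if $\Gamma_t+\sigma>60$. Outside $\mathcal E$, the converse also holds. So $G(60)-\omega\le\ell_2\le G(60)$.

As a function of $t$, $\Gamma_t$ decreases at unit rate above 31.5 and jumps upward at stamps. A vertical stamp cannot carry it across a level above 60. A horizontal stamp carries it to $\min(\Gamma_t+\sigma,61.5)$. Put

$$g(x)=\mathbb P(\Gamma_t\le x<\Gamma_t+\sigma)=G(x)-\mathbb P(\Gamma_t>x).$$

Since $\sigma$ is exponential, $G'=-g$. Equating upcrossing and downcrossing rates shows that $\Gamma_t$ has density $\lambda g$ on $(60,61.5)$. On that interval, therefore, $g'=-0.525g$, with $g(61.5)=\ell_1$. Integration gives $G(60)=\ell_1\big(1+(e^{0.7875}-1)/0.525\big)$, and so

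$$3.28\,\ell_1-\omega\le\ell_2\le3.29\,\ell_1. \tag{B.1}$$

*Bounding $\psi_1$ and $\psi_2$.* Suppose a vertical order with stamp $t$ is parked. No horizontal order with a larger stamp has yet been served or parked. So $a_2=60$ and $a_1\ge28.5-E$, where $t+E$ is the next horizontal stamp. The variable $E$ is $\mathrm{Exp}(\lambda)$ and is independent of the parking event. Thus $\psi_2\ge0.95\,e^{2.2125}\ell_2$.

Suppose a horizontal order with stamp $t$ is parked and $\mathcal E$ fails. No vertical order with a larger stamp has then been served. So $a_1=30$ and $a_2=60-E$, where $t+1.5+E$ is the first vertical stamp after $t+1.5$. Again $E$ is $\mathrm{Exp}(\lambda)$ and independent of the event. Thus $\psi_1\ge0.95\,e^{2.25}(\ell_1-\omega)^+$.

Since $e^{2.2125}>9.13$ and $e^{2.25}>9.48$, Lemma 2 gives

$$8.53\,\ell_1+8.18\,\ell_2\le0.1+10\,\omega.$$

With (B.1), we obtain $35.36\,\ell_1\le0.1+19\,\omega$. Hence $\ell_1<0.00283$ and $\ell_2<0.0094$. Orders that are never parked are on time, so the horizontal late fraction is at most $3\ell_1<0.0085$.

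### B.4. Ten Servers

Let $\lambda=0.475$. Call the network *open* if the limit of 114 is removed, and let $N$ be the number of regular horizontal orders present. Define the probability density

$$f(a)=\pi_0\,e^{-a/20-\lambda(a-47)^+},\quad a\ge0,\qquad \pi_0^{-1}=20(1-e^{-2.35})+\frac{e^{-2.35}}{0.525}.$$

Numerically, $\pi_0<0.054722$.

**Lemma 3.** *i) In the stationary open network, the servers are independent, and each has no regular order with probability $\pi_0$. With the limit in force, the stationary law is the open law conditioned on $N\le114$.*

*ii) In the open network, the throughput time $T$ of a horizontal order has density $f^{*10}$. Given $T$, the number $N$ that it finds on arrival is Poisson with mean $\lambda T$.*

*Proof.* We allow any horizontal rate $\lambda'<1$, which part ii) will need. The state of a server lists the types of its regular orders and their times since reaching it. Let $a$ be the largest of these ages, with $a=0$ if there are none. A state with $j$ horizontal and $j'$ vertical orders, all vertical ages being below 47, receives density $(\lambda')^j\lambda^{j'}e^{-a}$ on the ordered ages. Let $\pi$ be the product of these densities over the servers, restricted to $N\le\bar N$, where $\bar N$ is 114 or infinity.

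We check the stationary equations of this piecewise deterministic process (see Davis 1993, Section 34). At a state $x$:

- Aging contributes $\pi(x)$ per busy server. This cancels the outflow from service completions.
- At a server with largest age $a$, vertical completions bring inflow $\lambda(1-e^{-(47-a)^+})\pi(x)$. Vertical parking brings inflow $\lambda e^{-(47-a)^+}\pi(x)$. Together they cancel the outflow from vertical arrivals.
- If $N<\bar N$, horizontal completions at any given server that leave $x$ behind have flux $\pi(x)\int_a^\infty\lambda'e^{-(v-a)}dv=\lambda'\pi(x)$. At the last server, this cancels the outflow from horizontal admissions. If $N=\bar N$, both terms vanish.

It remains to check the boundary where an order of age zero is added to $x$. The density there is $\lambda\pi(x)$ or $\lambda'\pi(x)$, according to its type. This equals the flux from external arrivals or from the preceding server. So $\pi$, once normalized, is stationary.

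At an open server, given $a$, the younger orders form Poisson processes: horizontal ones on $(0,a)$ and vertical ones on $(0,a\wedge47)$. The flux of horizontal completions at age $a$ shows that the horizontal sojourn time has density

$$f_{\lambda'}(a)=\pi_0(\lambda')\,e^{-(1-\lambda')a+\lambda(a\wedge47)},$$

where $\pi_0(\lambda')$ is the probability of no regular order. Since $f_\lambda=f$, part i) follows.

For ii), consider successive horizontal orders at one server, with sojourn times $S,S'$ and interarrival time $\tau$. Their interdeparture time is $\tau'=\tau+S'-S$. The first order leaves exactly when everything present at its arrival has cleared. So $S'$ is determined by $S$, $\tau$, the intervening vertical input and a new service time. Its transition kernel $P(S,\tau;dS')$ does not depend on $\lambda'$. When $\tau$ is an independent $\mathrm{Exp}(\lambda')$ variable, this kernel preserves $f_{\lambda'}$.

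Now let $S\sim f$ and $\tau\sim\mathrm{Exp}(\lambda)$ be independent. For $0\le\gamma<1-\lambda$, the function $e^{\gamma x}f(x)$ is proportional to $f_{\lambda+\gamma}(x)$. For bounded $\phi$, it follows that

$$\mathbb E\big[e^{-\gamma\tau'}\phi(S')\big]=\iiint e^{\gamma x}f(x)\,\lambda e^{-(\lambda+\gamma)t}\,e^{-\gamma x'}\phi(x')\,P(x,t;dx')\,dt\,dx=\frac{\lambda}{\lambda+\gamma}\int\phi f.$$

So $(S',\tau')$ has the same law as $(S,\tau)$.

Apply this at servers $1,\dots,10$ in turn. Suppose one order has i.i.d. sojourn times with density $f$, independent of the i.i.d. $\mathrm{Exp}(\lambda)$ gaps between the horizontal exits up to its own. Then the next order has the same property. By regeneration, this describes the stationary law. Finally, $N$ is the number of exits in the interval of length $T$ preceding the order's own exit. ∎

*Vertical orders.* The flux computed above shows that the parked fraction at a server is $\mathbb E[e^{-(47-a)^+}\mid N\le114]$, the expectation being under the open law. Given $a>0$, the horizontal count at that server is a Poisson($\lambda a$) variable plus an independent indicator that the oldest order is horizontal. The indicator has mean $1/2$ for $a<47$ and mean 1 for $a>47$. The count is thus stochastically increasing in $a$, so $\mathbb P(N\le114\mid a)$ is nonincreasing.

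Since $e^{-(47-a)^+}$ is nondecreasing, Chebyshev's association inequality bounds the parked fraction by its value $\ell$ in the open network. There, $1-\pi_0=\lambda+\lambda(1-\ell)$. Hence

$$\ell=(\pi_0-0.05)/0.475<0.00995.$$

*Horizontal orders.* An admitted order is unaffected by later horizontal arrivals. By Lemma 3, and because Poisson arrivals see time averages, the fraction parked or late is

$$\frac{\mathbb P(N=114)+\mathbb P(N\le113,\ T>240)}{\mathbb P(N\le114)}, \tag{B.2}$$

with probabilities taken in the open network.

We use the inequality of Rogozin (1987); see also Madiman et al. (2017, Eq. (3)). If independent real random variables have densities bounded by $1/w$, then the density of their sum is at most the maximal density of a sum of as many independent uniform variables on $[0,w]$. For ten variables, this maximum is $156190/(9!\,w)$.

The function $e^{-\lambda(a-47)^+}$ on $[0,\infty)$ is at most one and has integral $w=47+1/\lambda$. Therefore

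$$f^{*10}(t)\le(\pi_0w)^{10}\,\frac{156190}{9!\,w}\,e^{-t/20}\le173\,e^{-t/20}.$$

Put $\varrho=19/21$. Integrating against the Poisson probabilities gives $\mathbb P(N=j)\le173\,\varrho^j/0.525$. Thus

$$\mathbb P(N=114)<0.00366,\qquad \mathbb P(N>114)<0.0348.$$

For the remaining term, split the Poisson count at time 240. The first part, $N_0$, has mean $240\lambda=114$. The count over a further exponential time of mean 20 is at least $j$ with probability $\varrho^j$. Hence

$$\mathbb P(N\le113,\ T>240)\le3460\,e^{-12}\sum_{j=1}^{114}\mathbb P(N_0=114-j)\,(1-\varrho^j).$$

Stirling's inequality and $1-x\le e^{-x}$ give

$$\mathbb P(N_0=114-j)\le(228\pi)^{-1/2}e^{-j(j-1)/228}.$$

The series $\sum_{j\ge1}e^{-j(j-1)/228}(1-\varrho^j)$ is below 7. Indeed, its first three blocks of ten terms are below 3.31, 2.92 and 0.69, and the remainder is below 0.07. So $\mathbb P(N\le113,\ T>240)<0.00557$, and (B.2) is at most

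$$\frac{0.00366+0.00557}{1-0.0348}<0.0096.$$

### B.5. Completion of Parked Orders

Each server works whenever it holds a released order, a placeholder or a parked order. Such a server, if it receives work at a long-run rate below one, empties infinitely often and has backlog $o(t)$.

In the Rybko-Stolyar network, each server receives work at rate 0.95. In the criss-cross networks, proceed by induction along the line. If the upstream backlogs are $o(t)$, real work reaches the next server at rate 0.95. Placeholders add at most $0.475\times2\times0.00283<0.003$ to this rate. Every order is therefore completed, and the number present is $o(t)$ almost surely. ∎
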